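\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}Q.E.D.\medskip}
\newcommand{\pf}[1]{\noindent\underline{\it Proof of #1:}\ }
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}

\title{The Range of Validity of Recycled Two-Stage Estimation\\ in Analytic Nonlinear Mixed Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how large the number $N$ of individuals may be, relative to the number $n$ of measurements on each, if random weighting ({\it recycling}) is to estimate the sampling distribution of the standard two-stage estimator, bias included. We assume an analytic, regularly identified regression function on a compact parameter set, independent errors, a nondegenerate random effect, and weights independent of the data. With three error moments, i.i.d.\ weights of unit variance work when $N=o(n^4)$. No nonnegative weights work beyond that range, even in the model $y=e^\theta+\epsilon$. Coupling the two stages, with slightly negative weights at the second, removes this barrier. For errors with exponential tails, an explicit scheme works when $n\ge C(\log N)^3$, and no scheme works uniformly over regression functions with a smaller order of $n$. With only $q$ error moments the exact range is $N=o(n^{2q-2})$. The impossibility results assume that the variance of the second-stage weights is at least $1/N$, and in the last case that it is bounded away from zero.
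\end{abstract}

\section{Introduction}

In a population pharmacokinetic study, a drug's concentration is measured repeatedly on each of $N$ subjects. One nonlinear function describes every subject's profile, but its parameters vary between subjects, and their population average is the main object of interest. The {\it standard two-stage} (STS) procedure fits each subject separately by least squares and averages the fits; see Davidian and Giltinan (1995). It needs no distributional form for the errors or the random effects. Its weakness is that a fit based on $n$ measurements has a bias of order $1/n$, which averaging does not remove. The usual normal interval therefore fails once $N$ is of order $n^2$.

Boukai and Zhang (2019) proposed to estimate the sampling distribution of the STS estimator by {\it recycling} it, that is, by repeating both stages with random weights. Their theory covers $N=O(n)$, where the bias is negligible and the normal approximation is valid too. Their motivation, however, was the situation in which that approximation is poor. Their simulations suggest that recycling helps there, but only up to a point. With $N=100$ and $n=50$, nominal $95\%$ intervals covered in $89.5\%$ of runs under the normal approximation and in $93.5\%$ with exponential weights. With $n=15$ the figures were $17\%$ and $30\%$. This raises the question of how far recycling can be taken by the best possible choice of weights.

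Related questions have been studied for panel data. Gon\c calves and Kaffo (2015), Kim and Sun (2016) and Higgins and Jochmans (2024) showed that model-based bootstraps reproduce the leading bias of fixed-effect estimators. Hahn and Newey (2004), Dhaene and Jochmans (2015) and, for averages of individual estimates, Okui and Yanagi (2019) remove a fixed number of bias terms by the jackknife. Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026) do so through orthogonal estimating equations. Corrections of fixed order allow polynomial growth of $N$ in $n$. Corrections of unbounded order appear in Beyhum, Dhaene, Pakel and Weidner (2026), who use the outcome distribution given the effects, and in Chang and Kuchibhotla (2026), who use derivatives of the target functional. Both construct new estimators.

In this paper we keep the STS estimator and the recycling algorithm, and optimize over the joint law of the weights. For analytic models with a nondegenerate random effect, under the assumptions of Sections 2 and 3, the answer is as follows.

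\begin{center}
\begin{tabular}{llll}
\hline\hline
Second-stage weights & Errors & Attainable if & Attainable only if\\
\hline
nonnegative & three moments or more & $N=o(n^4)$ & $N=o(n^4)$\\
any sign & $q$ moments & $N=o(n^{2q-2})$ & $N=o(n^{2q-2})$\\
any sign & exponential tails & $\log N\le c\,n^{1/3}$ & $\log N\le C n^{1/3}$\\
\hline\hline
\end{tabular}
\end{center}

\noindent The first barrier holds within one known model with normal errors. The other two concern validity uniformly over a class of models, and the second assumes that the variance of the second-stage weights does not tend to zero. All three allow arbitrary dependence among the weights, and we know of no earlier bounds of this kind. They are limits on recycling the STS estimator, not on all statistical procedures.

Several ingredients are borrowed. Extrapolation across subsample sizes is the generalized jackknife of Schucany, Gray and Owen (1971), and it resembles the SIMEX method of Cook and Stefanski (1994). Jiao and Han (2020) stress the role of bounded jackknife coefficients. Chebyshev points are used for stable extrapolation by Hoel and Levine (1964) and by Low, Kliuchnikov and Wiebe (2019). Extremal polynomials are a standard source of lower bounds, as in Cai and Low (2011).

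Section 2 presents the model, and Section 3 the procedure and the new weights. Section 4 states the main results, Section 5 illustrates them, and Section 6 contains the proofs.

\section{The Hierarchical (Population) Model}

We observe $N$ independent individuals, with
\begin{equation}\label{model}
y_{ij}=f(x_{ij},\theta_i)+\epsilon_{ij},\qquad j=1,\dots,n_i .
\end{equation}
The inputs $x_{ij}$ are fixed, and the $\theta_i=\theta_0+b_i$ are i.i.d.\ vectors in $\mathbb R^p$ with mean $\theta_0$. Given $\theta_i$, the errors are independent with mean zero. Their laws are unknown and may depend on $i$, $j$ and $\theta_i$. We write $n=\min_i n_i$ and, for a given real function $h$,
\[
\beta=E\,h(\theta_i),\qquad \lambda^2=\Var h(\theta_i).
\]
Taking $h$ to be a coordinate gives a component of $\theta_0$. Products of coordinates give the second moments of the population.

\medskip\noindent{\bf\underline{Assumption A:}} There are positive constants $r,M,c_0$ such that:
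\begin{enumerate}
\item The compact set $\Theta\subset\{|\vartheta|\le M\}$ almost surely contains the ball of radius $r$ about $\theta_i$.
\item The functions $f(x_{ij},\cdot)$ and $h$ are real at real arguments, and extend holomorphically to $U=\{z\in\mathbb C^p:\operatorname{dist}(z,\Theta)<r\}$ with modulus at most $M$.
\item $n_i^{-1}\sum_j\{f(x_{ij},\vartheta)-f(x_{ij},\theta)\}^2\ge c_0|\vartheta-\theta|^2$ for all $i$ and all $\vartheta,\theta\in\Theta$.
\end{enumerate}

\noindent{\bf\underline{Assumption B$(q)$:}} For $2\le q<\infty$, $E(|\epsilon_{ij}|^q\mid\theta_i)\le M$. For $q=\infty$, $E(e^{|\epsilon_{ij}|/M}\mid\theta_i)\le2$.

\medskip
All limits are taken along sequences with $N,n\to\infty$. The model may change along the sequence, provided that $p,q,r,M,c_0$ stay fixed, so our positive results hold uniformly over such models.

\section{The Two-Stage Estimation Procedure and Its Weights}

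The STS estimator is computed as follows.
\begin{itemize}
\item[] {\bf On Stage I:} Let $\hat\theta_i$ be a measurable minimizer over $\Theta$ of $\sum_j\{y_{ij}-f(x_{ij},\vartheta)\}^2$.
\item[] {\bf On Stage II:} Put $X_i=h(\hat\theta_i)$ and $\hat\beta=N^{-1}\sum_iX_i$.
\end{itemize}

\noindent{\bf\underline{Assumption W:}} The array of weights $W=(u_i,w_{ij})$ is independent of the random effects and the errors. It satisfies $w_{ij}\ge0$ and $E(u_i-1)^2\le\tau^2$, for a constant $\tau=\tau_N\ge N^{-1/2}$.

\medskip
A {\it scheme} is a joint law for $W$ together with $\tau$. It is {\it nonnegative} if also $u_i\ge0$. No independence or exchangeability is required. Multinomial, Dirichlet and exponential weights are nonnegative schemes, with $\tau^2=\Var u_i$. So are subsampling and the jackknife, down to the deletion of one individual, for which $\tau^2=1/(N-1)$. Given a scheme, the recycled estimator is obtained as follows.
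\begin{itemize}
\item[] {\bf On Stage I$^*$:} Let $\hat\theta_i^*$ minimize $\sum_jw_{ij}\{y_{ij}-f(x_{ij},\vartheta)\}^2$ over $\Theta$. Take $\hat\theta_i^*=\hat\theta_i$ if the weights of individual $i$ are all equal, in particular if they are all zero.
\item[] {\bf On Stage II$^*$:} Put $X_i^*=h(\hat\theta_i^*)$ and $\hat\beta^*=\hat\beta+N^{-1}\sum_iu_i(X_i^*-\hat\beta)$.
\end{itemize}
When $\sum_i u_i=N$ this is the estimator of Boukai and Zhang (2019). Otherwise the centering is needed: without it, independent $u_i$ give the limiting variance $\lambda^2+\beta^2$ in place of $\lambda^2$. Set
\[
T=\hat\beta-\beta,\qquad T^*=\frac{\hat\beta^*-\hat\beta}{\tau},\qquad \rho_N=E\sup_x\big|P^*(T^*\le x)-P(T\le x)\big|,
\]
where $P^*$ is probability given the data. A sequence of schemes is {\it consistent} if $\rho_N\to0$.

The new weights are built from thinning. To {\it thin} an individual at level $s\ge1$ is to take its $w_{ij}$ independent, equal to $s$ with probability $1/s$ and to $0$ otherwise. We show that the bias of the thinned fit is close to a polynomial in $s$ that vanishes at $s=0$. If $s$ is random and $\tau=Eu=1$, then $T^*$ reproduces the first $K$ terms of this polynomial when
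\begin{equation}\label{match}
E(us^k)=2,\qquad k=1,\dots,K.
\end{equation}
For $K\ge2$ this forces $E\,u(s-1)^2=-1$, so $u$ must depend on $s$ and must sometimes be negative.

\medskip\noindent{\bf The coupled scheme.} Fix an integer $K\ge1$ and $0<\delta\le1/4$. For $l=1,\dots,K$ let
\[
a_l=\frac{2K}{\delta}\sin\frac{(2l-1)\pi}{2(2K-1)},\qquad s_l=1+a_l^2,\qquad \kappa_l=\frac1{a_l^2}\prod_{l'\ne l}\frac{s_{l'}}{s_{l'}-s_l},
\]
and put
\[
\Gamma=\sum_l|\kappa_l|a_l,\qquad \pi_l=\frac{|\kappa_l|a_l}{4\Gamma},\qquad \nu_1=1-\sum_l\kappa_l,\qquad \nu_2=2-\sum_l\frac{\kappa_l^2}{\pi_l}.
\]
Take $\tau=1$. Independently for each individual, draw
\[
(s,u)=\begin{cases}(s_l,\ \kappa_l/\pi_l)&\text{with probability }\pi_l,\quad l=1,\dots,K,\\ (1,\ \nu_2/\nu_1)&\text{with probability }\nu_1^2/\nu_2,\\ (1,\ 0)&\text{otherwise.}\end{cases}
\]
Thin the individual at level $s$ and give it the second-stage weight $u$. Lemma \ref{L1} shows that this is a probability law, that $Eu=\Var u=1$, and that $-5\delta^2\le u\le3$. The scheme does not use $f$, $h$, the inputs or the error law.

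\section{Consistency of the Recycled STS Estimation Procedure and Its Limits}

We begin with ordinary weights, whose range of validity is much wider than $N=O(n)$.

\begin{thm}\label{T1}
Suppose that Assumptions A and B$(3)$ hold and that $\lambda$ is bounded away from zero. Let the $w_{ij}$ be i.i.d., and let the $u_i$ be i.i.d.\ and independent of them. Suppose that both have fixed nonnegative laws with mean one, variance one and finite fourth moment, and let $\tau=1$. If $N=o(n^4)$, then $\rho_N\to0$.
\end{thm}

No nonnegative scheme improves on this, even one designed with knowledge of the regression function and the error law.

\begin{thm}\label{T2}
There is $\sigma_0>0$ with the following property. Let $f(x,\theta)=e^\theta$, $\Theta=[-2,2]$, $h(\theta)=\theta$ and $n_i=n$, and let the errors be ${\cal N}(0,\sigma^2)$ for a fixed $\sigma\in(0,\sigma_0]$. Consider the two populations on $\{0,\log2\}$ with $P(\theta_i=0)=1/3$ and $P(\theta_i=0)=2/3$. If a sequence of nonnegative schemes satisfying Assumption W is consistent for both, then $N=o(n^4)$.
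\end{thm}

The coupled scheme passes this barrier. To include small or absent random effects, write $v=N^{-1}\sum_i\Var X_i$.

\begin{thm}\label{T3}
Suppose that Assumption A holds, and use the coupled scheme.
\begin{enumerate}
\item[(i)] Under B$(\infty)$, take $K=\lceil\log N\rceil$. There is $C_0=C_0(p,r,M,c_0)$ such that $\rho_N\to0$ whenever
\[
\delta^2n\ge C_0(\log N)^3,\qquad Nv\to\infty,\qquad \delta^2=o(nv).
\]
In particular, if $\lambda$ is bounded away from zero and $\delta=1/4$, it is enough that $n\ge16C_0(\log N)^3$.
\item[(ii)] Under B$(q)$ with $q<\infty$, fix $K\ge2q$ and $\delta=1/4$. If $\lambda$ is bounded away from zero and $N=o(n^{2q-2})$, then $\rho_N\to0$.
\end{enumerate}
\end{thm}

Part (i) also covers $\lambda=0$. Suppose that $n_i=n$, that $h$ is a coordinate, and that the conditional error variances are bounded away from zero. Then $v\ge c/n$, as shown in the proof. If $N/n\to\infty$ and $(\log N)^3=o(n)$, the choice $\delta=\min\{1/4,((\log N)^3/n)^{1/4}\}$ is therefore consistent whatever the size of the random effect.

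Both ranges in Theorem \ref{T3} are sharp, the first up to the constant. Let ${\cal M}_q$ be the class of models with $p=1$, $n_i=n$, all inputs equal, $h(\theta)=\theta$ and $\lambda^2\ge1/10$ that satisfy Assumptions A and B$(q)$ with $r=1$, $M=10$ and $c_0=1/2$.

\begin{thm}\label{T4}
Suppose that one sequence of schemes satisfying Assumption W, with $u_i$ of any sign, is consistent for every sequence of models in ${\cal M}_q$.
\begin{enumerate}
\item[(i)] If $q=\infty$, then $n\ge c(\log N)^3$ for all large $N$, where $c>0$ is an absolute constant.
\item[(ii)] If $q<\infty$ and $\inf_N\tau_N>0$, then $N=o(n^{2q-2})$.
\end{enumerate}
\end{thm}

The proofs are given in Section 6. Those of the positive results also yield confidence intervals, and a correctly centered estimator computed from a single draw of the weights.

\begin{cor}\label{C5}
Under the conditions of Theorem \ref{T1} or \ref{T3}, let $q^*_\alpha$ be the $\alpha$-quantile of $T^*$ under $P^*$. For fixed $\alpha\in(0,1)$,
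\[
P\big(\hat\beta-q^*_{1-\alpha/2}\le\beta\le\hat\beta-q^*_{\alpha/2}\big)\to1-\alpha .
\]
Moreover, $\tilde\beta=\hat\beta-N^{-1}\sum_iu_i(X_i^*-X_i)$ satisfies $\sqrt{N/v}\,(\tilde\beta-\beta)\Rightarrow{\cal N}(0,1)$.
\end{cor}

\section{Implementation and Illustrations}

\subsection{Illustrating the Assumptions}

Consider the two-compartment model used by Boukai and Zhang (2019),
\[
f(x,\theta)=e^{\theta_1}\exp(-e^{\theta_2}x)+e^{\theta_3}\exp(-e^{\theta_4}x),\qquad 0\le x\le8 .
\]
Let $\Theta$ be a compact box on which $\theta_2>\theta_4$, and let the random effects be truncated so that A(1) holds. Fix four disjoint closed time intervals, and suppose that each contains at least a fixed positive proportion of every individual's sampling times.

The difference of two distinct curves is a nonzero exponential polynomial with at most four terms. So is the derivative of a curve in any nonzero direction of $\theta$. Each therefore has at most three real zeros. Hence evaluation at one time from each interval is an injective immersion of $\Theta$, and by compactness it has a uniform lower Lipschitz bound. Summing over disjoint quadruples of times gives A(3).

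For times drawn uniformly from $[0,8]$, the design condition fails with probability $O(Ne^{-cn})$, which tends to zero in all our ranges. Normal, truncated normal and Laplace errors satisfy B$(\infty)$.

\subsection{Illustrating the Coupled Weights}

The constants in the coupled scheme were chosen for the proof, and it thins heavily. A much milder scheme already passes the barrier of Theorem \ref{T2}:
\begin{center}
\begin{tabular}{ccc}
\hline\hline
Probability & Chance of keeping each measurement & Weight $u_i$\\
\hline
$2/15$ & $1$ & $3/2$\\
$2/3$ & $1/3$ & $3/2$\\
$1/5$ & $1/6$ & $-1$\\
\hline\hline
\end{tabular}
\end{center}
Here $Eu=\Var u=1$ and (\ref{match}) holds with $K=2$. Under Assumptions A and B$(\infty)$, with $\lambda$ bounded away from zero, this scheme is consistent for $N=o(n^6)$; see the end of Section 6.1. All these statements are asymptotic, and we make no claim about performance at small $n$.

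\section{Technical Details and Proofs}

\subsection{Technical Details and Proofs -- the Consistency Results}

Throughout, $C$ and $c$ denote generic positive constants. They depend only on the constants in the assumptions and on quantities that are held fixed.

\begin{lemma}\label{L1}
For every polynomial $\psi$ of degree at most $K$,
\begin{equation}\label{extrap}
\sum_l\kappa_l\{\psi(s_l)-\psi(1)\}=\psi(1)-\psi(0).
\end{equation}
Further, $a_l\ge1/\delta$, $s_l\le5K^2/\delta^2$, $\Gamma\le\sinh\delta$ and $\sum_l|\kappa_l|\le\delta\Gamma$. The coupled scheme is well defined, with $Eu=\Var u=1$ and $-5\delta^2\le u\le3$.
\end{lemma}

\pf{Lemma \ref{L1}} The polynomial $\{\psi(s)-\psi(1)\}/(s-1)$ has degree less than $K$. Evaluating it at $s=0$ by Lagrange interpolation at $s_1<\dots<s_K$ gives (\ref{extrap}). The bounds on $a_l$ and $s_l$ follow from $2x/\pi\le\sin x\le1$ on $[0,\pi/2]$.

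The function $a\sin\{(2K-1)\arcsin(\delta a/2K)\}$ is an even polynomial in $a$ of degree $2K$. It is therefore a polynomial $\psi$ of degree $K$ in $s=1+a^2$, with $\psi(1)=0$ and $\psi(s_l)=(-1)^{l-1}a_l$. Since $\kappa_l$ has sign $(-1)^{l-1}$, (\ref{extrap}) gives
\[
\Gamma=-\psi(0)=\sinh\{(2K-1)\operatorname{arsinh}(\delta/2K)\}\le\sinh\delta .
\]
Hence $\sum|\kappa_l|\le\delta\Gamma<0.07$ and $|\kappa_l/\pi_l|=4\Gamma/a_l\le4\delta\Gamma\le\min(5\delta^2,0.26)$. As $\sum\pi_l=1/4$, we get $|\nu_1-1|<0.07$ and $1.98\le\nu_2\le2$. Thus $\nu_1^2/\nu_2<3/4$ and $0<\nu_2/\nu_1<3$. The definitions of $\nu_1$ and $\nu_2$ give $Eu=1$ and $Eu^2=2$. \qed

For the next two lemmas we fix an individual, condition on $\theta_i=\theta$, and drop the index $i$, writing $n$ for $n_i$. Let $\HH$ be the Hilbert space of square-integrable holomorphic functions on $U$. Within distance $r/2$ of $\Theta$, any $F\in\HH$ and its first three derivatives are bounded by $C\|F\|$. Let $\HH_0=\{F\in\HH:\nabla F(\theta)=0\}$. With $d_j=f(x_j,\cdot)-f(x_j,\theta)$, put
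\[
L_j=d_j^2-2\epsilon_jd_j,\qquad \ell_j=EL_j,\qquad Q=\frac1n\sum_j\ell_j,\qquad Z=\frac1n\sum_j(w_jL_j-\ell_j).
\]
Then $\hat\theta^*$ minimizes $Q+Z$ over $\Theta$. The $L_j$ are independent, and
\begin{equation}\label{props}
\|L_j\|\le C(1+|\epsilon_j|),\qquad \ell_j\in\HH_0,\qquad Q(\vartheta)-Q(\theta)\ge c_0|\vartheta-\theta|^2\ \text{ on }\Theta .
\end{equation}

\begin{lemma}\label{L2}
There are symmetric $k$-linear forms $\G_k$ on $\HH$, $k\ge1$, of norm at most $C^k$, which vanish when all their arguments lie in $\HH_0$, and which have the following property. Writing $\G_k(F)=\G_k[F,\dots,F]$, for every $K\ge1$ and $F\in\HH$,
\begin{equation}\label{taylor}
\Big|X^*-h(\theta)-\sum_{1\le k<K}\G_k(F)\Big|\le C^K\|F\|^K+C\|Z-F\| .
\end{equation}
The forms do not depend on the weights or the errors, and $C$ does not depend on $K$.
\end{lemma}

\pf{Lemma \ref{L2}} By (\ref{props}), $J=\nabla^2Q(\theta)\ge2c_0I$. Consider the map $\vartheta\mapsto\vartheta-J^{-1}\nabla(Q+F)(\vartheta)$ on the complex ball $|\vartheta-\theta|\le r_1$, where $r_1\le r/2$. Its derivative has norm at most $C(r_1+\|F\|)$, and it moves $\theta$ by at most $C\|F\|$. For small constants $r_1$ and $r_0$, it is therefore a contraction of the ball into itself whenever $\|F\|<r_0$.

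The fixed point $\vartheta(F)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $F$. It equals $\theta$ when $F\in\HH_0$. Let $\G(F)=h(\vartheta(F))-h(\theta)$, and let $\G_k$ be its Taylor terms at $0$. Cauchy's inequality gives $|\G_k(F)|\le2M(\|F\|/r_0)^k$, and $\G_k(F)=0$ on $\HH_0$. Polarization gives the assertions about the multilinear forms.

By (\ref{props}), $c_0|\hat\theta^*-\theta|^2\le Z(\theta)-Z(\hat\theta^*)\le C\|Z\|$. After decreasing $r_0$, the condition $\|Z\|<r_0$ thus makes $\hat\theta^*$ an interior minimizer lying in the ball. In that case $X^*-h(\theta)=\G(Z)$.

If $\|F\|$ and $\|Z-F\|$ are both at most $r_0/4$, then (\ref{taylor}) follows from the geometric bound on the Taylor series and the Lipschitz continuity of $\G$ on the ball of radius $r_0/2$. If $\|F\|>r_0/4$, the left side is at most $4M(4\|F\|/r_0)^K$. In the remaining case it is at most $4M\le C\|Z-F\|$. \qed

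We use the Rosenthal and Bernstein inequalities for a sum $S$ of independent centered elements $Y_j$ of a separable Hilbert space; see Pinelis (1994). The first states that, for $K\ge2$,
\[
E\|S\|^K\le C_K\Big\{\Big(\sum E\|Y_j\|^2\Big)^{K/2}+\sum E\|Y_j\|^K\Big\}.
\]
The second states that if $\sum E\|Y_j\|^m\le m!\,b^{m-2}B^2/2$ for all integers $m\ge2$, then $P(\|S\|\ge x)\le2\exp\{-x^2/(2B^2+2bx)\}$.

\begin{lemma}\label{L3}
Let $b(s)=EX^*-h(\theta)$ under thinning at level $s$, so that $b(1)$ is the bias of $X$.
\begin{enumerate}
\item[(a)] Under B$(2)$, $|b(1)|\le C/n$. For i.i.d.\ weights of mean one, $E\{X^*-h(\theta)\}^2\le CEw^2/n$.
\item[(b)] Under B$(\infty)$, for each $K$ there is a polynomial $\psi$ of degree less than $K$, with $\psi(0)=0$, such that $|b(s)-\psi(s)|\le(CKs/n)^{K/2}$ for $1\le s\le n/K$. Here $C$ does not depend on $K$. For fixed $K$, the coefficient of $s^m$ in $\psi$ is $O(n^{-m})$.
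\item[(c)] Under B$(q)$, for fixed $K\ge2q$ there is a polynomial $\psi$ of degree less than $K$, with $\psi(0)=0$, such that $b(s)-\psi(s)=O(n^{1-q})$ for bounded $s$.
\item[(d)] Under B$(3)$, the weights of Theorem \ref{T1} give $EX^*-h(\theta)=2b(1)+O(n^{-2})$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{L3}} (a) We have $EZ=0$ and $E\|Z\|^2\le CEw^2/n$. Apply (\ref{taylor}) with $F=Z$, first for $K=2$ and then for $K=1$.

(b) Expand $\G_k(Z)$, with $Z=n^{-1}\sum w_jL_j-Q$. Up to signs and binomial coefficients, the terms are
\[
n^{-a}\,w_{j_1}\cdots w_{j_a}\,\G_k[L_{j_1},\dots,L_{j_a},Q,\dots,Q],\qquad 0\le a\le k .
\]
Under thinning, $Ew^m=s^{m-1}$ for $m\ge1$. If the indices take $a-m$ distinct values, the product of the weights therefore has mean $s^m$. When $m=0$, independence allows each $L_j$ to be replaced by $\ell_j$. All arguments then lie in $\HH_0$, and the term has mean zero. Hence $\psi(s)=\sum_{k<K}E\G_k(Z)$ is a polynomial of degree less than $K$ with no constant term. For fixed $K$ there are $O(n^{a-m})$ tuples with $a-m$ distinct values, which gives the bound on the coefficients.

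Next, $E\|w_jL_j-\ell_j\|^m\le m!\,C^ms^{m-1}$. Integrating Bernstein's inequality, with $B^2=Cns$ and $b=Cs$, gives
\[
(E\|Z\|^K)^{1/K}\le C\big(\sqrt{Ks/n}+Ks/n\big).
\]
Now apply (\ref{taylor}) with $F=Z$.

(c) Put $V_j=(L_j-\ell_j)1\{\|L_j-\ell_j\|\le n\}$, $\tilde L_j=\ell_j+V_j-EV_j$ and $F=n^{-1}\sum w_j\tilde L_j-Q$. Then $E\|Z-F\|\le Cn^{1-q}$. For $K\ge q$ we have $E\|\tilde L_j\|^K\le Cn^{K-q}$, so Rosenthal's inequality gives
\begin{equation}\label{ros}
E\|F\|^K\le C(n^{-K/2}+n^{1-q}).
\end{equation}
Since $E\tilde L_j=\ell_j$, the expansion in (b) applies to $F$, and (\ref{taylor}) proves the claim.

(d) Use the same $F$, with $q=3$ and $K=4$. By (\ref{ros}), the right side of (\ref{taylor}) has mean $O(n^{-2})$. The summands of $F$ are independent and centered, so $E\G_1(F)=0$ and $E\G_3(F)=n^{-3}\sum E\G_3(w_j\tilde L_j-\ell_j)=O(n^{-2})$. Since $\G_2(\ell_j)=0$,
\[
E\G_2(F)=(Ew^2)\,n^{-2}\sum_jE\G_2(\tilde L_j).
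\]
It remains to compare $Ew^2=2$ with $w\equiv1$. \qed

We now restore the index $i$ and remove the conditioning. Let $\Delta_i=u_i(X_i^*-X_i)$.

\begin{lemma}\label{L4}
Suppose that Assumptions A and B$(2)$ hold. Let the weights of different individuals be independent, with $Eu_i=\Var u_i=\tau=1$ and $E|u_i|^3\le C$. Suppose that $Nv\to\infty$, $n^2v\to\infty$, and
\begin{equation}\label{crit}
\max_iE\Delta_i^2=o(v),\qquad \max_i|E\Delta_i-(EX_i-\beta)|=o\big(\sqrt{v/N}\big).
\end{equation}
Then $\rho_N\to0$, and the conclusions of Corollary \ref{C5} hold.
\end{lemma}

\pf{Lemma \ref{L4}} The $X_i$ are bounded and $Nv\to\infty$, so $\sqrt{N/v}\,(T-ET)\Rightarrow{\cal N}(0,1)$. Write
\[
T^*=\frac1N\sum_i(u_i-1)(X_i-\hat\beta)+\bar\Delta .
\]
The $\Delta_i$ are independent under the joint law of data and weights. By (\ref{crit}), $\sqrt{N/v}\,(\bar\Delta-ET)\to0$ in $L^2$. This proves the assertion about $\tilde\beta=\hat\beta-\bar\Delta$.

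Let $\hat v=N^{-1}\sum(X_i-\hat\beta)^2$ and $\tilde v=N^{-1}\sum(X_i-EX_i)^2$. Then $E\tilde v=v$ and $\Var\tilde v\le Cv/N=o(v^2)$. By Lemma \ref{L3}(a),
\[
|\hat v^{1/2}-\tilde v^{1/2}|\le C/n+|T-ET|=o_p(v^{1/2}).
\]
Hence $\hat v/v\to1$ in probability. Given the data, the first sum in $T^*$ has mean zero, variance $\hat v/N$, and Lyapunov ratio at most $C(N\hat v)^{-1/2}$. The $P^*$-law of $\sqrt{N/v}\,(T^*-ET)$ therefore tends to ${\cal N}(0,1)$ in probability. It follows that $\rho_N\to0$, and that $q^*_\alpha=ET+\{\Phi^{-1}(\alpha)+o_p(1)\}\sqrt{v/N}$, which gives the coverage. \qed

By Lemma \ref{L3}(a), $|v^{1/2}-\lambda|\le Cn^{-1/2}$. Thus $v$ is eventually bounded away from zero whenever $\lambda$ is.

\medskip
\pf{Theorem \ref{T1}} Here $E\Delta_i=E(X_i^*-X_i)$. By Lemma \ref{L3}(a) and (d), the two quantities in (\ref{crit}) are $O(n^{-1})$ and $O(n^{-2})$. Lemma \ref{L4} applies when $N=o(n^4)$. \qed

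\pf{Theorem \ref{T3}} We have $\Delta_i=0$ when $s=1$. By Lemmas \ref{L1} and \ref{L3}(a),
\[
E\Delta_i^2\le\sum_l\pi_l\,\frac{16\Gamma^2}{a_l^2}\,\frac{Cs_l}{n}\le\frac{C\delta^2}{n}=o(v).
\]
Given $\theta_i$, the mean of $\Delta_i$ is $\sum_l\kappa_l\{b(s_l)-b(1)\}$. Let $\psi$ be the polynomial in Lemma \ref{L3}(b) or (c). By (\ref{extrap}), $\psi(0)=0$ and $\sum|\kappa_l|\le1$,
\begin{equation}\label{mis}
|E(\Delta_i\mid\theta_i)-b(1)|\le3\sup_{1\le s\le s_K}|b(s)-\psi(s)| .
\end{equation}

In case (i), $Ks_K/n\le5K^3/(\delta^2n)\le40/C_0$. For large $C_0$, Lemma \ref{L3}(b) bounds (\ref{mis}) by $3e^{-K}\le3/N=o(\sqrt{v/N})$. Also $n^2v=(nv/\delta^2)(\delta^2n)\to\infty$. In case (ii), Lemma \ref{L3}(c) bounds (\ref{mis}) by $Cn^{1-q}=o(N^{-1/2})$. Lemma \ref{L4} applies in both cases.

It remains to prove the bound $v\ge c/n$ stated after the theorem. By (\ref{taylor}) with $w\equiv1$ and $K=2$, the variable $X_i-h(\theta_i)$ is within $O(1/n)$ in $L^2$ of
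\[
\G_1(Z)=\frac2n\nabla h(\theta_i)^tJ^{-1}\sum_j\epsilon_{ij}\nabla f(x_{ij},\theta_i).
\]
Since $J=(2/n)\sum_j\nabla f\nabla f^t\le CI$, the conditional variance of this expression is at least $c/n$. \qed

Corollary \ref{C5} follows, since both proofs verify the conditions of Lemma \ref{L4}. For the scheme of Section 5.2, Lemma \ref{L3}(b) with $K=6$ approximates $b(s)$ on $[1,6]$, within $O(n^{-3})$, by a quadratic vanishing at zero. By (\ref{match}) and Lemma \ref{L3}(a), the quantities in (\ref{crit}) are $O(n^{-1})$ and $O(n^{-3})$. This gives the range $N=o(n^6)$.

\subsection{Technical Details and Proofs -- the Impossibility Results}

Convergence in distribution does not by itself control means, because rare configurations of the weights may dominate them. The next lemma removes those configurations.

\begin{lemma}\label{L5}
Let a sequence of schemes satisfying Assumption W be consistent for each of finitely many sequences of models with $|h|\le M$ on $\Theta$. Then there are events $\EE_N$, determined by the weights, such that $P(\EE_N)\to1$ and, in each of the models,
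\[
E(T^*\mid\EE_N)=ET+o(N^{-1/2}).
\]
\end{lemma}

\pf{Lemma \ref{L5}} Put $Y_0=\sqrt N(T-ET)$ and $Y=\sqrt N(T^*-ET)$. Then $EY_0=0$ and $EY_0^2\le M^2$. The unconditional distribution functions of $Y$ and $Y_0$ differ by at most $\rho_N$.

Fix $A\ge1$. Let $\EE$ be the event that $N^{-1}\sum(u_i-1)^2\le A^2\tau^2$ and that $P(|Y|\le A\mid W)\ge1/2$ in every one of the models. Markov's inequality gives $P(\EE^c)\le C/A^2+o(1)$.

Given $W$, the variable $Y$ is a constant plus the sum of the independent variables $(u_iX_i^*-\bar uX_i)/(\tau\sqrt N)$. On $\EE$ these are bounded by $4MA$, because $|u_i|\le1+A\tau\sqrt N$ and $\tau\sqrt N\ge1$. Let $\varsigma^2=\Var(Y\mid W)$. If $\varsigma>0$, the Berry--Esseen inequality gives, on $\EE$,
\[
1/2\le P(|Y|\le A\mid W)\le CA/\varsigma .
\]
Thus $\varsigma\le CA$, and Chebyshev's inequality then gives $|E(Y\mid W)|\le A+2\varsigma$. Hence $E(Y^2\mid W)\le CA^2$ on $\EE$.

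Let $Y^R$ be $Y$ clipped to $[-R,R]$. Comparison with $Y_0$ gives $|EY^R|\le M^2/R+o(1)$ and $E(Y^R)^2\le M^2+o(1)$. Therefore
\[
|E(Y;\EE)|\le|EY^R|+E(|Y^R|;\EE^c)+\frac{E(Y^2;\EE)}{R}\le\frac CA+\frac{CA^2}{R}+o(1).
\]
Taking $R=A^3$ gives $\limsup|E(Y;\EE)|\le C/A$. Now let $A=A_N$ tend to infinity slowly enough. \qed

Consider now the model $y_{ij}=f(\theta_i)+\epsilon_{ij}$, with $n_i=n$, $h(\theta)=\theta$ and ${\cal N}(0,\sigma^2)$ errors. Let $f$ be increasing, with inverse $g$, and let $\Theta=g(I)$ for a compact interval $I$. Write $[x]$ for the point of $I$ nearest to $x$. Then $\hat\theta_i^*=g([\bar y_i^*])$, where $\bar y_i^*$ is the weighted mean of the responses. Weights that are all zero are treated as equal. Given $W$ and $\theta_i$, this mean is normal with variance
\[
t_i=\sigma^2\sum_jw_{ij}^2\Big/\Big(\sum_jw_{ij}\Big)^2\in[t_0,\sigma^2],\qquad t_0=\sigma^2/n .
\]
With $\xi$ standard normal, define $m_\mu(t)=E\,g([\mu+\sqrt t\,\xi])$.

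\begin{lemma}\label{L6}
Suppose that a sequence of schemes satisfying Assumption W is consistent for the two populations in which $f(\theta_i)$ takes the values $\mu,\mu'$ with probabilities $(1/3,2/3)$ and $(2/3,1/3)$. The function $g$ may depend on $N$, but is uniformly bounded on $I$. Let $m$ be a linear combination of $m_\mu$ and $m_{\mu'}$ with bounded coefficients, and suppose that
\[
0\le m(t)-m(t_0)\le D\qquad\text{for }t_0\le t\le\sigma^2 .
\]
Then $m(0)-m(t_0)\le2D+o(N^{-1/2})$. For nonnegative schemes the term $2D$ may be omitted.
\end{lemma}

\pf{Lemma \ref{L6}} With $\EE_N$ from Lemma \ref{L5}, define the linear functional
\[
\Lambda(m)=\frac1{N\tau}\sum_iE\big(u_i\{m(t_i)-m(t_0)\}\mid\EE_N\big)+m(0)-m(t_0).
\]
For either population, $E(T^*\mid\EE_N)-ET$ is the value of $\Lambda$ at the corresponding mixture of $m_\mu$ and $m_{\mu'}$. Both values are $o(N^{-1/2})$, so $\Lambda(m)=o(N^{-1/2})$ by linearity.

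For a nonnegative scheme, the sum in $\Lambda(m)$ is nonnegative. In general, $E\max(-u_i,0)\le E|u_i-1|\le\tau$, and eventually $P(\EE_N)\ge1/2$. The first term of $\Lambda(m)$ is then at least $-2D$. \qed

\pf{Theorem \ref{T2}} Here $g=\log$, $\mu=1$ and $\mu'=2$. The function $g([\cdot])$ is bounded, and smooth near $1$ and $2$. By the heat equation, $m_\mu$ is therefore smooth on $[0,\infty)$, with
\[
m_\mu'(0)=\tfrac12g''(\mu)=-\frac1{2\mu^2},\qquad m_\mu''(0)=\tfrac14g^{(4)}(\mu)=-\frac3{2\mu^4}.
\]
The ratio $R=m_1'/m_2'$ has $R(0)=4$ and $R'(0)=9$. Choose $\sigma_0$ so that $m_2'\le-1/16$ and $R'\ge1$ on $[0,\sigma_0^2]$.

Let $m=R(t_0)m_2-m_1$. Then $m'(t)=|m_2'(t)|\{R(t)-R(t_0)\}$. So $m$ increases on $[t_0,\sigma^2]$, and $m(0)-m(t_0)\ge t_0^2/32$. Lemma \ref{L6} gives $\sigma^4/(32n^2)=o(N^{-1/2})$. \qed

\pf{Theorem \ref{T4}(i)} We construct a model in which the STS estimator has a bias much larger than any change of mean that reweighting can produce.

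Let $H$ be even, real on the real line, and holomorphic on $|z|<10$ with $|H|\le1/10$. Put $g(z)=z+H(z)$. Since $|H'|\le1/10$ on $|z|\le9$, the contraction principle shows that $f=g^{-1}$ is holomorphic on $|\vartheta|<8$ and bounded by $9$. It satisfies $f'\ge1/1.1$ at real points. Take $I=[-6,6]$, $\sigma=1$, $\mu=0$ and $\mu'=1$. Both populations of Lemma \ref{L6} then give models in ${\cal M}_\infty$. By symmetry, $m_0(t)=E\,H([\sqrt t\,\xi])$.

Let $k=\lceil2n^{1/3}\rceil$, with $n$ large enough that $2k\le n$. Put
\[
z(t)=\frac{2kt}{1+2kt},\qquad z_0=z(1/n)\le\frac12,\qquad y(z)=\frac{1+z_0-2z}{1-z_0}.
\]
With ${\cal T}_k$ the Chebyshev polynomial of degree $k$, define
\[
\psi(z)=\tfrac14\{{\cal T}_k(y(z))-1\}^2=\sum_{j=0}^{2k}c_jz^j .
\]
Then $\psi(z_0)=0$ and $0\le\psi\le1$ on $[z_0,1]$. Since $y(0)=1+4k/n$ and ${\cal T}_k(y)\ge1+k^2(y-1)$ for $y\ge1$, we have $\psi(0)\ge(2k^3/n)^2\ge256$. The absolute coefficients of $y$ sum to at most $7$, so the Chebyshev recurrence gives $\sum|c_j|\le225^k$.

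Let
\[
H_0(x)=e^{-kx^2}\sum_{j=0}^{2k}c_j\frac{(2kx^2)^j}{(2j-1)!!},\qquad H(x)=\eta\{H_0(x)+e^{-k}x^2\},\qquad \eta=e^{-310k}.
\]
As $(2j-1)!!\ge j!$, we have $|H_0|\le225^ke^{300k}$ on the disc of radius $10$. Hence $|H|\le1/10$ there, as required. The formula for normal moments gives
\begin{equation}\label{heat}
E\,H_0(\sqrt t\,\xi)=\sqrt{1-z(t)}\;\psi(z(t)).
\end{equation}

It remains to account for the clipping. For real $x$ and $j\le2k$, we have $(2kx^2)^j/j!\le16^ke^{kx^2/2}$. Consequently,
\[
|xH_0'(x)|\le(4k+2kx^2)\,3600^ke^{-kx^2/2}\le e^{-k}\qquad\text{for }|x|\ge6 .
\]
Write $m_0(t)/\eta=E\,H_0(\sqrt t\,\xi)+e(t)$, and let $\zeta=\sqrt t\,\xi$. Then $e(0)=0$ and
\[
e'(t)=e^{-k}E(\xi^2;|\zeta|<6)-\frac1{2t}E\{\zeta H_0'(\zeta);|\zeta|\ge6\}.
\]
For $0<t\le1$, the first term lies between $e^{-k}/2$ and $e^{-k}$. By Chebyshev's inequality, the second is at most $e^{-k}/72$ in absolute value. Thus $e$ is increasing and at most $1$ on $[0,1]$. Together with (\ref{heat}), this gives
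\[
0\le m_0(t)-m_0(1/n)\le2\eta\quad(1/n\le t\le1),\qquad m_0(0)-m_0(1/n)\ge255\eta .
\]
Lemma \ref{L6} now yields $251\eta=o(N^{-1/2})$. Therefore $\log N\le620\lceil2n^{1/3}\rceil$ for all large $N$. \qed

\pf{Theorem \ref{T4}(ii)} Let $f(\theta)=\theta$ and $\Theta=[-6,6]$, and let $\theta_i$ be $0$ or $1$ with equal probability. With $\tau_0=\inf_N\tau_N$, put
\[
L=n\{13+24(1+1/\tau_0)\},\qquad \pi=L^{-q}.
\]
Let $\epsilon_{ij}=L(\chi_{ij}-\pi)$, where the $\chi_{ij}$ are independent Bernoulli$(\pi)$ variables. Then $E|\epsilon_{ij}|^q\le2$, so the model belongs to ${\cal M}_q$.

Outside an event of probability at most $n\pi$, all responses of individual $i$ equal $\theta_i-L\pi$. Every weighted fit then has that value as well. Since $\Theta$ has length $12$,
\[
ET\le-L\pi+12n\pi,\qquad |E(X_i^*-X_i\mid W)|\le12n\pi .
\]
Also $E(T^*\mid W)=(N\tau)^{-1}\sum_iu_iE(X_i^*-X_i\mid W)$ and $E|u_i|\le1+\tau$. With $\EE_N$ from Lemma \ref{L5}, it follows that $|E(T^*\mid\EE_N)|\le24(1+1/\tau_0)n\pi$ for large $N$. Hence
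\[
E(T^*\mid\EE_N)-ET\ge n\pi=c\,n^{1-q}.
\]
By Lemma \ref{L5} the left side is $o(N^{-1/2})$, so $N=o(n^{2q-2})$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Boukai, B. and Zhang, Y. (2019). Recycled two-stage estimation in nonlinear mixed effects regression models. arXiv:1902.00917.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 1012--1041.
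\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc.} 89, 1314--1328.
\item Davidian, M. and Giltinan, D. M. (1995). {\it Nonlinear Models for Repeated Measurement Data}. Chapman and Hall.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\it Rev. Econ. Stud.} 82, 991--1030.
\item Gon\c calves, S. and Kaffo, M. (2015). Bootstrap inference for linear dynamic panel data models with individual fixed effects. {\it J. Econometrics} 186, 407--426.
\item Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. {\it Econometrica} 72, 1295--1319.
\item Higgins, A. and Jochmans, K. (2024). Bootstrap inference for fixed-effect models. {\it Econometrica} 92, 411--427.
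\item Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. {\it Ann. Math. Statist.} 35, 1553--1560.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\it IEEE Trans. Inform. Theory} 66, 4392--4418.
\item Kim, M. S. and Sun, Y. (2016). Bootstrap and $k$-step bootstrap bias corrections for the fixed effects estimator in nonlinear panel data models. {\it Econometric Theory} 32, 1523--1568.
\item Low, G. H., Kliuchnikov, V. and Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
\item Okui, R. and Yanagi, T. (2019). Panel data analysis with heterogeneous dynamics. {\it J. Econometrics} 212, 451--475.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.} 22, 1679--1706.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. {\it J. Amer. Statist. Assoc.} 66, 524--533.
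\end{list}

\end{document}
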